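\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\per}{per}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\detF}{\det\nolimits_F}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sym}[1]{\mathfrak{S}_{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[A short proof of Pal's conjecture]{A short proof of Pal's conjecture on the Mallows partition function}
\author{Claude}
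\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\rho$ be a Lipschitz kernel on $[0,1]^2$ with uniform marginals, and suppose that the integral operator $K$ with kernel $\rho-1$ has norm less than one. We give a short, self-contained proof that the permanent of $(\rho(i/n,j/n))_{i,j\le n}$, divided by $n!$, converges to $\detF(I-K^*K)^{-1/2}$. For symmetric, twice continuously differentiable $\rho$, this is Pal's conjecture on the partition function of a Mallows model, proved by Tripathi using McCullagh's asymptotic formula for permanents. Our proof needs neither that formula nor matrix scaling. We pass to the limit inside a known Gaussian representation of the permanent, with a majorant supplied by the inequality of arithmetic and geometric means.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Mallows models~\cite{Mal57} are Gibbs measures on the symmetric group $\Sym{n}$ that penalize a permutation for being far from the identity. Spearman's footrule and Spearman's rank correlation~\cite{Dia88} lead to energies of the form $\sum_i c(i/n,\sigma(i)/n)$, with $c(x,y)$ proportional to $|x-y|$ and $(x-y)^2$ respectively. For any Lipschitz cost $c\colon[0,1]^2\to\R$, consider the normalized partition function
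\[
L_n=\frac1{n!}\sum_{\sigma\in\Sym{n}}\exp\Bigl(-\sum_{i=1}^n c(i/n,\sigma(i)/n)\Bigr).
\]
Mukherjee~\cite{Muk16} proved that $n^{-1}\log L_n\to-\Gamma_0$, where $\Gamma_0$ is the minimum of $\iint(c\pi+\pi\log\pi)$ over probability densities $\pi$ on $[0,1]^2$ with uniform marginals. This is an entropic optimal transport problem. Its minimizer is unique and has the form
\begin{equation}\label{eq:density}
\rho(x,y)=\exp\bigl(-c(x,y)-a(x)-b(y)\bigr)
\end{equation}
for real measurable functions $a$ and $b$; see~\cite{Csi75,RT93}. Every permutation collects the same contribution from $a$ and $b$, so the study of $L_n$ reduces to that of
\begin{equation}\label{eq:Dn}
D_n=\frac1{n!}\sum_{\sigma\in\Sym{n}}\prod_{i=1}^n\rho(i/n,\sigma(i)/n)
=\frac1{n!}\per\bigl(\rho(i/n,j/n)\bigr)_{1\le i,j\le n}.
\end{equation}

For a class of symmetric $C^2$ costs, Pal~\cite{Pal24} conjectured a formula for $\lim D_n$ in terms of a Fredholm determinant. Tripathi~\cite{Tri26} proved it by making the matrix in~\eqref{eq:Dn} doubly stochastic through a fixed-point argument, and then applying McCullagh's asymptotic formula for permanents~\cite{McC14}. Ottolini and Starr~\cite{OS26} treated block uniform matrices. Duan, Lyu and Powell~\cite{DLP26} obtained a version for continuous costs and general margins, normalized by the discrete transport value; they also rely on McCullagh's formula.

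That formula carries the main difficulty. Divoux and Wang~\cite[Section~3]{DW26} prove it for doubly stochastic matrices with entries $O(1/n)$ and a spectral gap. They write the permanent as an expectation over Gaussian variables and one Gamma variable, absorb the quadratic part of the integrand into the Gaussian measure, and estimate the remainder by expanding it over Wick pairings. Yi~\cite{Yi26} analyzes the same kind of representation by complex dilation and a large deviation bound.

We start from the representation used in these two papers, and show that for Pal's conjecture no expansion of the remainder is needed. The reason is that the matrix in~\eqref{eq:Dn}, divided by $n$, has bounded trace norm. This makes the integrand uniformly integrable, so it suffices to find its limit in probability, which is a second-order Taylor expansion. The majorant we use is a pointwise form of a bound of Han and Niles-Weed~\cite[Section~4.2]{HNW24} for permanents of positive semidefinite doubly stochastic matrices. We also replace matrix scaling by the subtraction of an explicit matrix of rank one.

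\subsection{Setup and the main result}
From now on, $\rho\colon[0,1]^2\to\R$ is any Lipschitz function such that
\begin{equation}\label{eq:marginals}
\int_0^1\rho(x,y)\,dy=\int_0^1\rho(y,x)\,dy=1\qquad\text{for all }x\in[0,1].
\end{equation}
Write $T$ and $K$ for the integral operators on $L^2[0,1]$ with kernels $\rho$ and $\rho-1$, and $H$ for the subspace of functions of mean zero. By~\eqref{eq:marginals}, $T$ preserves $H$, while $K$ annihilates constants and agrees with $T$ on $H$.

\begin{assumption}[Spectral gap]\label{ass:gap}
The norm $\lambda_*:=\norm{T|_H}_{\op}=\norm{K}_{\op}$ is less than $1$.
\end{assumption}

The operator $K$ is Hilbert--Schmidt. The Fredholm determinant $\detF(I-K^*K)$ is the product of the numbers $1-\kappa^2$ over the singular values $\kappa$ of $K$, and it is positive under Assumption~\ref{ass:gap}.

\begin{theorem}[Pal's conjecture]\label{thm:main}
Let $\rho\colon[0,1]^2\to\R$ be Lipschitz and satisfy~\eqref{eq:marginals} and Assumption~\ref{ass:gap}. Then
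\[
\lim_{n\to\infty}D_n=\detF(I-K^*K)^{-1/2}.
\]
In particular, if $\rho$ is symmetric, the limit is $\detF\bigl(I-(T|_H)^2\bigr)^{-1/2}$.
\end{theorem}

A $C^2$ function on the closed square is Lipschitz, so this contains the main theorem of~\cite{Tri26}. For the partition function itself, it gives the following.

\begin{corollary}\label{cor:Ln}
Let $c$ be Lipschitz, and let $\rho$, $a$, $b$ be as in~\eqref{eq:density}. Then $a$ and $b$ can be chosen Lipschitz, $\rho$ satisfies Assumption~\ref{ass:gap}, and
\[
\lim_{n\to\infty}e^{n\Gamma_0}L_n=e^{(a(1)-a(0)+b(1)-b(0))/2}\,\detF(I-K^*K)^{-1/2}.
\]
The exponential factor on the right equals $1$ if $c(1-x,1-y)=c(x,y)$ for all $x,y$.
\end{corollary}

\begin{remark}
Our argument uses the regularity of $\rho$ to bound a trace norm. It does not reprove McCullagh's formula for general matrices, and we claim no rate of convergence.
\end{remark}

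\section{Proof of Theorem~\ref{thm:main}}

We deduce the theorem here from two lemmas and a proposition, whose proofs are in Section~\ref{sec:remaining}. Throughout, $n$ is large and the dependence on $n$ is mostly suppressed. Implied constants depend only on $\rho$, and $\norm{\cdot}$ is the Euclidean norm. We first split off a matrix of rank one.

\begin{lemma}[Centering]\label{lem:center}
There are $s>0$, vectors $g,h\in\R^n$ and a real $n\times n$ matrix $B$ with
\begin{equation}\label{eq:split}
\rho(i/n,j/n)=s\bigl[(1+g_i)(1+h_j)+nB_{ij}\bigr],
\end{equation}
such that $g$, $h$, and all rows and columns of $B$ sum to zero. Moreover, $s^n\to1$ and, uniformly in $i$ and $j$,
\begin{equation}\label{eq:approx}
g_i=O(1/n),\qquad h_j=O(1/n),\qquad nB_{ij}=\rho(i/n,j/n)-1+O(1/n).
\end{equation}
\end{lemma}

Take a singular value decomposition $B=\sum_k\beta_ke_kf_k^{\top}$, where $\beta_k>0$ and each of the families $(e_k)$ and $(f_k)$ is orthonormal in $\R^n$. The vectors $e_k$ and $f_k$ lie in the ranges of $B$ and $B^\top$ respectively, so each has coordinate sum zero.

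\begin{lemma}[Singular values]\label{lem:sv}
As $n\to\infty$,
\[
\sum_k\beta_k=O(1),\qquad \norm{B}_{\op}\to\lambda_*,\qquad \prod_k(1-\beta_k^2)\to\detF(I-K^*K).
\]
\end{lemma}

Let the $z_k$ be independent complex Gaussian variables with density $\pi^{-1}e^{-|z|^2}$. Let $G$ be independent of them, with the Gamma density $t^ne^{-t}/n!$ on $(0,\infty)$. Then $G/n\to1$ in probability, and
\begin{equation}\label{eq:gamma}
\E\,G^{-m}=\frac{(n-m)!}{n!},\qquad 0\le m\le n.
\end{equation}
Define random vectors
\[
X=\sum_k\sqrt{\beta_k}\,z_ke_k,\qquad Y=\sum_k\sqrt{\beta_k}\,\bar z_kf_k,\qquad
\xi=g+\sqrt{n/G}\,X,\qquad \eta=h+\sqrt{n/G}\,Y,
\]
and random scalars
\[
P_n=\prod_{i=1}^n(1+\xi_i)(1+\eta_i),\qquad Q=\sum_k\beta_k|z_k|^2,\qquad S=\sum_k\beta_kz_k^2.
\]
By construction, $\E X_iY_j=B_{ij}$ and
\begin{equation}\label{eq:identities}
\sum_i\xi_i=\sum_i\eta_i=0,\qquad \norm{X}^2=\norm{Y}^2=Q,\qquad \sum_iX_i^2=S,\qquad\sum_iY_i^2=\bar S.
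\end{equation}
For $g=h=0$, the next identity is~\cite[Lemmas~3.3 and~3.4]{DW26}, and its proof is the same.

\begin{lemma}[Gaussian representation]\label{lem:wick}
We have $D_n=s^n\,\E P_n$.
\end{lemma}

\begin{proof}
For $A,A'\subseteq\{1,\dots,n\}$, Wick's formula says that $\E\prod_{i\in A}X_i\prod_{j\in A'}Y_j$ is the permanent of the submatrix $B_{A,A'}$ if $|A|=|A'|$, and is zero otherwise. (By multilinearity, this reduces to $\E\,z_k^{\,l}\bar z_k^{\,m}=m!\,\mathbf 1_{\{l=m\}}$.) Multiplying out $P_n$ and using~\eqref{eq:gamma} gives
\[
n!\,\E P_n=\sum_{m=0}^n(n-m)!\,n^m\sum_{|A|=|A'|=m}\per(B_{A,A'})\prod_{i\notin A}(1+g_i)\prod_{j\notin A'}(1+h_j).
\]
The right side is the permanent of $\bigl((1+g_i)(1+h_j)+nB_{ij}\bigr)_{i,j}$. Indeed, $A$ and $A'$ are the rows and columns in which the summand $nB_{ij}$ is chosen, and the other rows and columns can be matched in $(n-m)!$ ways. Now use~\eqref{eq:split}.
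\end{proof}

\begin{proposition}\label{prop:L1}
As $n\to\infty$, $\E\bigl|P_n-e^{-\Re S}\bigr|\to0$.
\end{proposition}

It remains to evaluate a Gaussian integral. We have $\Re S=\sum_k\beta_k\bigl((\Re z_k)^2-(\Im z_k)^2\bigr)$, where the real and imaginary parts are independent with density $\pi^{-1/2}e^{-t^2}$. All $\beta_k$ are less than $1$ for large $n$, so
\[
\E\,e^{-\Re S}=\prod_k(1+\beta_k)^{-1/2}(1-\beta_k)^{-1/2}\longrightarrow\detF(I-K^*K)^{-1/2}
\]
by Lemma~\ref{lem:sv}. Since $s^n\to1$, Theorem~\ref{thm:main} follows from Lemma~\ref{lem:wick} and Proposition~\ref{prop:L1}.\qed

\section{Remaining proofs}
\label{sec:remaining}

\subsection{Proof of Lemma~\ref{lem:center}}
In the matrix $(\rho(i/n,j/n))$, let $s$ be the mean of all entries, $s(1+g_i)$ the mean of row $i$, and $s(1+h_j)$ the mean of column $j$. The row and column means are Riemann sums for the integrals in~\eqref{eq:marginals}, so they and $s$ are $1+O(1/n)$. Define $B$ by~\eqref{eq:split}; then~\eqref{eq:approx} holds. The vectors $g$ and $h$ sum to zero by the choice of $s$. Averaging~\eqref{eq:split} over $j$, or over $i$, now shows that the rows and columns of $B$ sum to zero.

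To see that $s^n\to1$, put $x_n=\lceil nx\rceil/n$ and $y_n=\lceil ny\rceil/n$. By~\eqref{eq:marginals},
\[
n(s-1)=\int_0^1\!\!\int_0^1 n\bigl[\rho(x_n,y_n)-\rho(x_n,y)-\rho(x,y_n)+\rho(x,y)\bigr]\,dx\,dy.
\]
The integrand is bounded by twice the Lipschitz constant. It tends to zero wherever $\rho$ is differentiable, because the linear terms cancel, and this is almost everywhere by Rademacher's theorem. (For $\rho\in C^2$, it is simply $O(1/n)$.) Hence $n(s-1)\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:sv}}
We use two standard facts~\cite[Chapters~2 and~3]{Sim05}: the trace norm satisfies $\norm{MN}_{\tr}\le\norm{M}_{\HS}\norm{N}_{\HS}$, and $M\mapsto\detF(I-M)$ is continuous in the trace norm.

Let $V_{ij}=n^{-1}\mathbf 1_{\{j\le i\}}$. Let $\Delta_{1j}=0$ and $\Delta_{ij}=n(B_{ij}-B_{i-1,j})$ for $i\ge2$. The entries of both matrices are $O(1/n)$, in the case of $\Delta$ by~\eqref{eq:approx} and the Lipschitz condition. Telescoping gives $(V\Delta)_{ij}=B_{ij}-B_{1j}$. Therefore $B=\Pi V\Delta$, where $\Pi$ is the orthogonal projection onto the vectors with sum zero, and
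\[
\sum_k\beta_k=\norm{B}_{\tr}\le\norm{V}_{\HS}\norm{\Delta}_{\HS}=O(1).
\]

For the two limits we use step kernels, as in~\cite{Tri26}. The operator $K_n$ with kernel $nB_{\lceil nx\rceil,\lceil ny\rceil}$ has the same nonzero singular values as $B$, and $\norm{K_n-K}_{\HS}\to0$ by~\eqref{eq:approx}. Thus $\norm{B}_{\op}=\norm{K_n}_{\op}\to\lambda_*$. Also $K_n^*K_n\to K^*K$ in trace norm, which gives the convergence of $\prod_k(1-\beta_k^2)=\detF(I-K_n^*K_n)$.\qed

\subsection{Proof of Proposition~\ref{prop:L1}}
It is enough to show that $P_n-e^{-\Re S}$ tends to zero in probability and is uniformly integrable. Fix $p>1$ with $p^2\lambda_*<1$. By Lemma~\ref{lem:sv}, for large $n$ the numbers $p^2\beta_k$ stay away from $1$ and have bounded sum, so
\[
\E\,(e^{pQ})^p=\prod_k(1-p^2\beta_k)^{-1}=O(1).
\]
Hence $Q$ is tight and $e^{pQ}$ is uniformly integrable. Since $|S|\le Q$, it follows that $S$ is tight and $e^{-\Re S}$ is uniformly integrable.

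\smallskip
\noindent\emph{Convergence in probability.}
By the Cauchy--Schwarz inequality, the bound $\sum_ke_k(i)^2\le1$, and~\eqref{eq:approx},
\[
\E|X_i|^2=\sum_k\beta_ke_k(i)^2\le\Bigl(\sum_k\beta_k^2e_k(i)^2\Bigr)^{1/2}=\Bigl(\sum_jB_{ij}^2\Bigr)^{1/2}=O(n^{-1/2}).
\]
As $X_i$ is a complex Gaussian variable, $\E\max_i|X_i|^6\le6\sum_i(\E|X_i|^2)^3\to0$. Moreover,
\[
\norm{\xi-X}\le\norm{g}+\bigl|\sqrt{n/G}-1\bigr|\sqrt Q\longrightarrow0
\]
in probability. So $\norm{\xi}$ is tight, and $\max_i|\xi_i|\to0$ and $\sum_i\xi_i^2-S\to0$ in probability. On the event $\max_i|\xi_i|\le1/2$, Taylor's formula for $\log(1+w)$ and $\sum_i\xi_i=0$ give
\[
\prod_i(1+\xi_i)=\exp\Bigl(-\frac12\sum_i\xi_i^2+O\bigl(\norm{\xi}^2\max_i|\xi_i|\bigr)\Bigr).
\]
Hence $e^{S/2}\prod_i(1+\xi_i)\to1$ in probability. In the same way, $e^{\bar S/2}\prod_i(1+\eta_i)\to1$. Since $S$ is tight, $P_n-e^{-\Re S}\to0$ in probability.

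\smallskip
\noindent\emph{Uniform integrability of $P_n$.}
By~\eqref{eq:approx} and~\eqref{eq:identities},
\[
\norm{\xi}^2\le\frac{p}{p-1}\norm{g}^2+\frac{pn}{G}\norm{X}^2=O(1/n)+\frac{pnQ}{G}.
\]
The inequality of arithmetic and geometric means, together with $\sum_i\xi_i=0$, yields
\[
\prod_i|1+\xi_i|^2\le\Bigl(1+\frac{\norm{\xi}^2}{n}\Bigr)^n\le CW_n,\qquad\text{where } W_n:=\Bigl(1+\frac{pQ}{G}\Bigr)^n
\]
and $C$ is a constant. The same bound holds for $\eta$, so $|P_n|\le CW_n$.

The majorant can be integrated exactly over $G$. By~\eqref{eq:gamma},
\[
\E[W_n\mid Q]=\sum_{m=0}^n\binom nm\frac{(n-m)!}{n!}(pQ)^m=\sum_{m=0}^n\frac{(pQ)^m}{m!}\le e^{pQ}.
\]
Also $W_n-e^{pQ}\to0$ in probability, because $Q$ is tight and $G/n\to1$. As in Scheff\'e's lemma,
\[
\E\bigl|W_n-e^{pQ}\bigr|=\E\bigl(W_n-e^{pQ}\bigr)+2\,\E\bigl(e^{pQ}-W_n\bigr)^+\le2\,\E\bigl(e^{pQ}-W_n\bigr)^+\longrightarrow0,
\]
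since the positive part is at most the uniformly integrable variable $e^{pQ}$. Thus $W_n$ is uniformly integrable, and so is $P_n$.\qed

\subsection{Proof of Corollary~\ref{cor:Ln}}
The marginal constraint gives $a(x)=\log\int_0^1e^{-c(x,y)-b(y)}\,dy$ almost everywhere, and the right side is Lipschitz in $x$. The same applies to $b$. With these versions, $\rho$ is Lipschitz, positive, and satisfies~\eqref{eq:marginals}. Put $\delta=\min\rho>0$. The nonnegative kernel $\rho-\delta$ has marginals $1-\delta$ and acts on $H$ as $T$ does. Schur's test therefore gives $\lambda_*\le1-\delta$.

Substituting~\eqref{eq:density} into the definition of $\Gamma_0$ gives $\Gamma_0=-\int_0^1\phi$, where $\phi=a+b$. Hence
\[
e^{n\Gamma_0}L_n=D_n\exp\Bigl(\sum_{i=1}^n\phi(i/n)-n\int_0^1\phi\Bigr)=D_n\exp\Bigl(\int_0^1\{nx\}\,\phi'(x)\,dx\Bigr),
\]
by integration by parts, where $\{nx\}$ is the fractional part of $nx$. These fractional parts converge weakly in $L^2[0,1]$ to $1/2$. So the last integral tends to $(\phi(1)-\phi(0))/2$, and Theorem~\ref{thm:main} gives the stated limit. Finally, if $c$ is invariant under $(x,y)\mapsto(1-x,1-y)$, then so is the unique minimizer $\rho$. Comparing~\eqref{eq:density} at $(0,0)$ and $(1,1)$ gives $\phi(0)=\phi(1)$.\qed

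\end{document}
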